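\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newcommand\BBP{{\mathbb P}}
\newcommand\BBR{{\mathbb R}}
\newcommand\BBZ{{\mathbb Z}}
\newcommand\E{{\mathbb E}}
\newcommand\e{{\mathrm e}}
\newcommand\ii{{\mathrm i}}
\newcommand\ind{{\mathbf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On Berry--Esseen estimates of order $1/n$ with explicit weights for stationary martingales under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit unit vector of $\BBR^n$, made of Legendre symbols multiplied by a smooth bump function, and use it to weight $n$ consecutive terms of a strictly stationary sequence of martingale differences with variance one. Assume that, for some $p>4$, the centered sums of $m$ consecutive squares are $O(\sqrt m)$ in ${\mathbb L}^{p/2}$. We prove that the Kolmogorov distance between the weighted sum and the normal law is then $O(1/n)$, with a constant depending only on $p$ and on the constant in this assumption. For $p=4$ the bound holds up to a power of $\log n$. No mixing or non-lattice condition is required, and when the conditional variance is constant a moment of order $p>4$ is enough. No weights achieve a better order uniformly over this class. Neither the explicit weights of Klartag and Sodin nor a typical point of the sphere achieve uniformly a better order than $n^{-1/2}$.
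\end{abstract}

\section{Introduction}

Let $(d_k)_{k\in\BBZ}$ be a strictly stationary sequence of martingale differences on a probability space $(\Omega,{\mathcal F},\BBP)$, with $\E(d_1^2)=1$. For $\theta=(\theta_1,\dots,\theta_n)$ in the unit sphere $S^{n-1}$ of $\BBR^n$ ($n\ge2$), let
\[
S_n(\theta)=\sum_{j=1}^n\theta_jd_j\quad\text{and}\quad
\kappa_n(\theta)=\sup_{x\in\BBR}\big|\BBP(S_n(\theta)\le x)-\Phi(x)\big|\,,
\]
where $\Phi$ is the distribution function of a standard Gaussian variable $N$. We look for one deterministic vector $\theta$, chosen without knowledge of the law of $(d_k)$, for which $\kappa_n(\theta)$ is of order $1/n$.

For equal weights and iid variables the usual order is $n^{-1/2}$, and for martingales it may be worse (see \cite{Bo82,DMR22}, and \cite{EV04} for stationary examples). Klartag and Sodin \cite{KS} discovered that unequal weights do much better, and proved two theorems. The first one says that, for independent variables with bounded fourth moments, $\kappa_n(\theta)$ is of order $1/n$ for most $\theta$ with respect to the uniform measure on $S^{n-1}$. The second one says that randomness is not needed in the iid case. If $4$ divides $n$, then
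\begin{equation}\label{KSvector}
\kappa_n(\theta^0)\le \frac{C\,\E(d_1^4)}{n}\quad\text{for}\quad
\theta^0=\frac{(1,\sqrt2,-1,-\sqrt2,1,\sqrt2,-1,-\sqrt2,\dots)}{\sqrt{3n/2}}\,.
\end{equation}

The first theorem has been extended to dependent variables in several directions. Bobkov, Chistyakov and G\"otze \cite{BCG20} obtained the mean rate $(\log n)/n$ for symmetric isotropic vectors under a second order correlation condition, and Klartag \cite{Kl26} obtained the rate $1/n$ for isotropic log-concave vectors. For stationary martingale differences in ${\mathbb L}^4$, Dedecker, Merlev\`ede and Peligrad \cite{DMP24} proved the mean rate $(\log n)^2/n$ under a weak dependence condition. Dedecker, Merlev\`ede, Peligrad and Vishakha \cite{DMPV25}, whose paper is our starting point, considered non stationary martingales. Under moment assumptions, they obtain $(\log n)^2/n$ when the conditional variances are very close to constants, and $(\log n)^2/\sqrt n$ when the covariances of the squares are summable.

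In all these results $\theta$ is random, and the set of good weights depends on the law of the sequence. They do not tell us which weights to use. We are not aware of any extension of the second theorem of Klartag and Sodin to a class of martingales defined by moment conditions. There is a real obstruction to such an extension: once $\theta$ is fixed, the conditional law of each increment may be adapted to the current value of the weighted sum. In this way one can defeat the vector $\theta^0$, and also a typical point of the sphere, with a stationary sequence which is bounded and has constant conditional variance (see Proposition \ref{lower}).

We show that universal weights nevertheless exist. Up to normalization, they are
\[
\Big(\frac jP\Big)\exp\Big(-\frac{(n+1)^2}{j(n+1-j)}\Big),\qquad 1\le j\le n\,,
\]
where $(\frac{\cdot}{P})$ is the Legendre symbol modulo a prime $P\in(2n,4n]$. They give the rate $1/n$ as soon as $\Vert\sum_{k=1}^m(d_k^2-1)\Vert_{p/2}=O(\sqrt m)$ for some $p>4$, and the same rate up to a power of $\log n$ if this holds for $p=4$.

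Let us describe the method. We compare $S_n(\theta)$ with $N$ step by step, as in Bolthausen's version \cite{Bo82} of the Lindeberg method, but we smooth with the conditional expectation of the variance still to come. This is a discrete analogue of a decomposition used by Al\`os \cite{Al12} for stochastic volatility models. The bump function keeps each weight small compared with the remaining standard deviation, until the latter drops below $1/n$. It then remains to handle a term of third order, whose natural size is $n^{-1/2}$.

For this term we use stationarity in place of randomization. The translated sums $\sum_j\theta_jd_{s+j}$, $1\le s\le n$, all have the same law, and a given increment $d_k$ enters them with the signs $(\frac{k-s}{P})$. We prove that it cannot bias many of them in the same direction. For bounded conditional variances this follows from the evaluation of Gauss sums. In general we need a recursion over products of translated Legendre symbols, in which Weil's bound is used.

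The pseudorandomness of the Legendre symbol was studied by Mauduit and S\'ark\"ozy \cite{MS97}. The bump function is the one used to accelerate quasiperiodic ergodic averages \cite{DY18}, and it also appears in a weighted central limit theorem of Tong and Li \cite{TL25}.

The results are stated in Section \ref{SectionMR}. Subsection \ref{SectionLB} contains lower bounds for arbitrary weights, and Subsection \ref{SectionEx} contains applications to ARCH models and to regression. All the remaining proofs are in Section \ref{SectionProofs}.

The letters $c$ and $C$ denote positive universal constants which may change from line to line, and $a\ll b$ means $a\le Cb$. Dependence on parameters is shown by subscripts.

\section{Main results}\label{SectionMR}

Let $P$ be a prime with $2n<P\le4n$, which exists by Bertrand's postulate. Let $\chi(j)$ be $0$ if $P$ divides $j$, $1$ if $j$ is a nonzero square modulo $P$, and $-1$ otherwise. Let $w(x)=\exp(-1/(x(1-x)))$ for $0<x<1$, and $w(x)=0$ elsewhere. Define
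\begin{equation}\label{weights}
\theta_j^*=\frac{\chi(j)w_j}{\sqrt n}\,,\qquad w_j=c_n\,w\Big(\frac j{n+1}\Big)\,,
\end{equation}
where $c_n>0$ is such that $\theta^*=(\theta_1^*,\dots,\theta_n^*)$ belongs to $S^{n-1}$. For $p\ge4$ we set
\[
Q_m=\sum_{k=1}^m(d_k^2-1)\quad\text{and}\quad
\sigma_p(n)=\max_{1\le m\le n}\frac{\Vert Q_m\Vert_{p/2}}{\sqrt m}\,.
\]
Taking $m=1$ shows that $\Vert d_1\Vert_p^2\le1+\sigma_p(n)$.

\begin{theorem}\label{main}
Let $(d_k)$ be a strictly stationary sequence of martingale differences with $\E(d_1^2)=1$, and let $n\ge2$.
\begin{enumerate}
\item[(a)] If $p>4$ and $\sigma_p(n)\le\sigma$, then
\[
\kappa_n(\theta^*)\le\frac{C_{p,\sigma}}n\,,
\]
where $C_{p,\sigma}$ depends only on $p$ and $\sigma$.
\item[(b)] There is a universal constant $C$ such that
\[
\kappa_n(\theta^*)\le C\big(1+\sigma_4^2(n)\big)\frac{(1+\log n)^C}n\,.
\]
\end{enumerate}
\end{theorem}

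If the conditional variance is constant, then $(Q_m)$ is a martingale, and Burkholder's inequality gives $\sigma_p(n)\le(p/2-1)\Vert d_1^2-1\Vert_{p/2}$. No condition on the dependence is then left.

\begin{corollary}\label{cor}
Let $(d_k)$ be a strictly stationary sequence of martingale differences with conditional variances equal to $1$. If $\E|d_1|^p\le M$ for some $p>4$, then $\kappa_n(\theta^*)\le C_{p,M}/n$.
\end{corollary}

\begin{remark}
The sequence $\sigma_4(n)$ is bounded if $\sum_{k\ge0}|{\rm Cov}(d_0^2,d_k^2)|<\infty$. This is the covariance condition of \cite{DMPV25}, and it is implied by the weak dependence condition of \cite{DMP24}. For $p>4$, the inequality of \cite{PUW07} shows that $\sigma_p(n)$ is bounded if $d_1\in{\mathbb L}^p$ and
\[
\sum_{m\ge1}m^{-3/2}\big\Vert\E(Q_m\,|\,d_k,\,k\le0)\big\Vert_{p/2}<\infty\,.
\]
The power of the logarithm that our proof gives in (b) is much larger than $2$. We do not know whether the logarithm can be removed when $p=4$.
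\end{remark}

Without stationarity there are no universal weights (see Proposition \ref{lower}(d)). However, for bounded conditional variances, the vector $\theta^*$ still works on average over its translates.

\begin{theorem}\label{nonstat}
Let $(d_k)_{1\le k\le2n}$ be martingale differences, not necessarily stationary, with $\E(d_k^2)=1$ and conditional variances bounded by a constant $K$. Assume that, for some $p>4$, $\Vert Q_m-Q_l\Vert_{p/2}\le\sigma\sqrt{m-l}$ for all $0\le l<m\le2n$. Then
\[
\sum_{s=1}^n(\theta_s^*)^2\,\sup_{x\in\BBR}\Big|\BBP\Big(\sum_{j=1}^n\theta_j^*d_{s+j}\le x\Big)-\Phi(x)\Big|\le\frac{C_{p,\sigma,K}}n\,.
\]
\end{theorem}

\subsection{Comparison with other choices of weights}\label{SectionLB}

Let ${\mathcal K}_n(\theta)$ be the supremum of $\kappa_n(\theta)$ over all strictly stationary sequences of martingale differences with $|d_k|\le3$ and conditional variances equal to $1$. By Corollary \ref{cor}, ${\mathcal K}_n(\theta^*)\ll1/n$.

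\begin{proposition}\label{lower}
Let $n\ge2$ and $\theta\in S^{n-1}$, and set $b_h=\sum_{j=1}^{n-h}\theta_j\theta_{j+h}^3$. Then
\begin{enumerate}
\item[(a)] ${\mathcal K}_n(\theta)\ge c/n$;
\item[(b)] ${\mathcal K}_n(\theta)\ge|\theta_n|/11$;
\item[(c)] ${\mathcal K}_n(\theta)\ge c(\log n)^{-2}\big(\sum_{h=1}^{n-1}b_h^2\big)^{1/2}$;
\item[(d)] there are independent centered variables $d_1,\dots,d_n$ with variance one and bounded by $3$, not necessarily identically distributed, for which $\kappa_n(\theta)\ge c\,n^{-1/2}(\log n)^{-3/2}$.
\end{enumerate}
\end{proposition}

Item (a) is well known, and is included for completeness. Together with Corollary \ref{cor} it gives the minimax order:
\[
\frac cn\le\inf_{\theta\in S^{n-1}}{\mathcal K}_n(\theta)\le\frac Cn\,.
\]

Items (b) and (c), whose examples depend on $\theta$, account for the two factors in \eqref{weights}. By (b), ${\mathcal K}_n(\theta^0)\ge cn^{-1/2}$ for the vector \eqref{KSvector}. If $\theta$ is uniform on $S^{n-1}$, then $\sqrt n\,\theta_n$ converges in distribution to $N$, so ${\mathcal K}_n(\theta)$ is typically at least of order $n^{-1/2}$ as well. Hence the weights must be damped at the end. Damping is not enough: if $\chi$ is replaced in \eqref{weights} by a fixed periodic sequence of signs, then $b_h$ is of order $1/n$ for all multiples $h\le n/2$ of the period, and (c) gives a lower bound of order $n^{-1/2}(\log n)^{-2}$.

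\subsection{Examples}\label{SectionEx}

Let $(\varepsilon_k)_{k\in\BBZ}$ be iid, centered and with variance one. Consider the stationary causal solution of the ARCH($\infty$) equations (see \cite{GKL00})
\[
d_k=\eta_k\varepsilon_k\,,\qquad\eta_k^2=u_0+\sum_{j\ge1}u_jd_{k-j}^2\,,
\]
where $u_0>0$, $u_j\ge0$ and $\sum_{j\ge0}u_j=1$, so that $\E(d_1^2)=1$. Assume that $d_1\in{\mathbb L}^p$ for some $p>4$, which is the case if $(1-u_0)\Vert\varepsilon_1\Vert_p^2<1$. We have
\[
d_k^2-1=\sum_{j\ge1}u_j(d_{k-j}^2-1)+(d_k^2-\eta_k^2)\,,
\]
and the last terms are martingale differences. By stationarity and Burkholder's inequality,
\[
\Vert Q_m\Vert_{p/2}\le(1-u_0)\Vert Q_m\Vert_{p/2}+p\sqrt m\,\Vert d_1\Vert_p^2\,.
\]
Hence $\sigma_p(n)\le p\Vert d_1\Vert_p^2/u_0$, and $\kappa_n(\theta^*)=O(1/n)$ without any condition on the rate of decay of $(u_j)$. In comparison, \cite[Corollary 2.2]{DMP24} gives $(\log n)^2/n$ for random weights when $4<p\le6$ and $u_j=O(j^{-b})$ with $b>1+2(p-2)/(p-4)$.

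Consider next the regression model $Y_j=\beta z_j+d_j$, $1\le j\le n$, with the fixed design $z=\sqrt n\,\theta^*$. The least squares estimator satisfies $\sqrt n(\hat\beta-\beta)=S_n(\theta^*)$. Therefore the Gaussian confidence intervals for $\beta$, one-sided or two-sided, have coverage error $O(1/n)$, uniformly over the error sequences with variance one covered by Theorem \ref{main}(a).

\section{Proofs}\label{SectionProofs}

Until Subsection \ref{SectionProofLB} we write $\theta$ for $\theta^*$, and we use \eqref{weights} for all $j\in\BBZ$. Thus $\theta_j^2=w_j^2/n$ for all $j$, and $\theta_j=0$ outside $[1,n]$. We may assume that $n$ exceeds a universal constant. Intervals of indices are intervals of integers.

\subsection{Preliminary results on the weights}

For a complex sequence $a=(a(j))_{j\in\BBZ}$, let
\[
\Vert a\Vert=\sup_j|a(j)|+n\sup_j|a(j+1)-a(j)|\,.
\]
This norm is invariant under translations and reflections, and $\Vert aa'\Vert\le\Vert a\Vert\,\Vert a'\Vert$. Inside this norm, and in products of sequences, $w$ denotes the sequence $(w_j)$.

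Let $L(x)=\max(1,1/(1-x))$ for $x<1$. For $j\le n$ and integers $b\ge1$, define
\[
L_j=L\Big(\frac j{n+1}\Big),\qquad\omega_j=L_j^4\e^{-L_j},\qquad\psi_b(j)=(1-|L_j-b|)_+\,.
\]
For $j>n$, set $\omega_j=\psi_b(j)=0$. The support $B_b$ of $\psi_b$ is an interval, and $\sum_b\psi_b(j)=1$ for $j\le n$. Finally, for $j\in\BBZ$ and $h\ge0$, let
\[
\rho_j^2=\frac1{n^2}+\sum_{i\ge j}\theta_i^2\quad\text{and}\quad a_h(j)=n\,w_j\,(w_{j+h}^2-w_{j+h+1}^2)\,.
\]

\begin{lemma}\label{taper}
\begin{enumerate}
\item[(a)] For $i\ge j$, we have $w_i\ll\omega_j$ and $|\theta_i^2-\theta_{i+1}^2|\ll\omega_j^2/n^2$.
\item[(b)] For $j\le n$,
\[
\max(\e^{-L_j}/L_j,\,1/n)\ll\rho_j\ll\e^{-L_j}+1/n\quad\text{and}\quad\omega_j\ll\min(L_j,\log n)^5\rho_j\,.
\]
\item[(c)] $\Vert w\psi_b\Vert\ll b^6\e^{-b}$ and $\Vert w^3\psi_b\Vert+\Vert a_h\psi_b\Vert\ll b^{14}\e^{-3b}$.
\item[(d)] Let $t\in\BBR$ and $\ell=\log(\e+|t|)$. For all $j$,
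\[
(1+|t|\omega_j)^4\,\e^{-t^2\rho_j^2/8}\ll\ell^{20}\e^{-t^2\rho_j^2/16}\,.
\]
Moreover $tw=\varphi_1+\varphi_2$, where both sequences are supported in $[1,n]$, $\Vert\varphi_1\Vert\ll\ell^8$, $\Vert\varphi_2\Vert\ll|t|$, and $\varphi_2$ is supported in an interval on which $\e^{-t^2\rho_j^2/32}\ll(1+|t|)^{-3}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} The constant $c_n$ is bounded above and below. Since $w(x)=\e^{-1/x}\e^{-L(x)}$ on $(0,1)$, we have, for $x<1$,
\begin{equation}\label{derw}
\sup_{y\ge x}\big(w(y)+|w'(y)|+|w''(y)|\big)\ll L(x)^4\e^{-L(x)}\,.
\end{equation}
This gives (a). It also gives (c), because $x\mapsto(1-|L(x)-b|)_+$ is Lipschitz with constant at most $(b+1)^2$.

The upper bound on $\rho_j$ follows from $w_i\ll\e^{-L_j}$ for $i\ge j$. If $(n+1)/2\le j\le n$, then, as $w$ decreases on $[1/2,1]$,
\[
\rho_j^2\gg\int_{j/(n+1)}^1w^2(x)\,dx\gg\int_{L_j}^\infty\e^{-2y}\,\frac{dy}{y^2}\gg\frac{\e^{-2L_j}}{L_j^2}\,.
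\]
For smaller $j$, monotonicity gives $\rho_j\gg1$. Hence $\omega_j\ll L_j^5\rho_j$. If $L_j\ge2\log n$, we also have $\omega_j\ll1/n\le\rho_j$. This proves (b).

If $L_j\ge2\ell$ then $|t|\omega_j\ll1$, and otherwise $|t|\omega_j\ll\ell^5|t|\rho_j$. This proves the first part of (d). Let $b_*=\ell-2\log\ell$ and $\varphi_2=t\sum_{b\le b_*-1}w\psi_b$. By (c), $\Vert\varphi_2\Vert\ll|t|$ and $\Vert\varphi_1\Vert\ll\e^\ell\ell^6\e^{-b_*}=\ell^8$. The sequence $\varphi_2$ is supported in $\{j\in[1,n]:L_j<b_*\}$, where $\rho_j\gg\ell\e^{-\ell}$. On this interval $|t|\rho_j\gg\ell$ if $|t|\ge1$, and the last claim follows. $\square$

\medskip

We use Weil's bound in the following form (see \cite[Chapter II, Section 2]{Sc76}). If $m\ge1$, if $k_1,\dots,k_m$ are distinct modulo $P$ and if $u\in\BBZ$, then
\begin{equation}\label{Weil}
\Big|\sum_{s=1}^P\e^{2\pi\ii us/P}\prod_{i=1}^m\chi(k_i-s)\Big|\le m\sqrt P\,.
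\end{equation}

\begin{lemma}\label{signs}
Let $a$ be supported in $[1,n]$.
\begin{enumerate}
\item[(a)] For $m\ge1$ and distinct $k_1,\dots,k_m$ in $[1,2n]$,
\[
\Big|\sum_sa(s)\prod_{i=1}^m\chi(k_i-s)\Big|\ll m\sqrt n\,\Vert a\Vert\,.
\]
\item[(b)] The matrix $H=(\chi(k-s)a(k-s))_{1\le k\le2n,\,1\le s\le n}$ has Euclidean operator norm $\ll\sqrt n\,\Vert a\Vert$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Write $a(s)=\sum_{|u|<P/2}\hat a_u\e^{2\pi\ii us/P}$ for $1\le s\le P$. Parseval's identity, applied to the differences of $a$, gives $\sum_uu^2|\hat a_u|^2\ll\Vert a\Vert^2$. Hence $\sum_u|\hat a_u|\ll\Vert a\Vert$, and (a) follows from \eqref{Weil}. Since $P>2n$, $H$ is a submatrix of the $P\times P$ circulant matrix with eigenvalues $\sum_j\chi(j)a(j)\e^{2\pi\ii uj/P}$, $1\le u\le P$. These are $\ll\sqrt n\,\Vert a\Vert$ in modulus, by the same expansion and \eqref{Weil} with $m=1$. $\square$

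\subsection{The translated sums}\label{SectionTrans}

Let ${\mathcal F}_k=\sigma(d_1,\dots,d_k)$, with ${\mathcal F}_0$ trivial, and let $\E_k$ be the conditional expectation given ${\mathcal F}_k$. The $d_k$, $k\ge1$, are martingale differences for this filtration. We use two classical inequalities. By Burkholder's inequality \cite{Bu88}, for $r\ge2$, the ${\mathbb L}^r$ norms of a real or complex martingale and of its square function are within a factor $r-1$ of each other. By the dual form of Doob's inequality, for $q\ge1$ and arbitrary nonnegative variables $Y_k$,
\begin{equation}\label{dualDoob}
\Big\Vert\sum_k\E_{k-1}(Y_k)\Big\Vert_q\le q\,\Big\Vert\sum_kY_k\Big\Vert_q\,.
\end{equation}

Unless otherwise stated, $s$ ranges over $[1,n]$ and $k$ over $[1,2n]$. For $0\le k\le2n$, define
\[
S_k^s=\sum_{i=1}^k\theta_{i-s}d_i\,,\qquad V_k^s=\frac1{n^2}+\sum_{i=k+1}^{2n}\theta_{i-s}^2\E_k(d_i^2)\,,\qquad Z_k^s=(S_k^s,V_k^s)\,.
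\]
Then $Z_0^s=(0,1+n^{-2})$ and $V_{2n}^s=n^{-2}$. By stationarity, $S_{2n}^s$ has the law of $S_n(\theta)$.

Let $D_{k,m}=\E_k(Q_m)-\E_{k-1}(Q_m)$. Summation by parts gives
\begin{equation}\label{increments}
Z_k^s-Z_{k-1}^s=\big(\xi_k^s,\ \mu_k^s-(\xi_k^s)^2\big)\,,
\end{equation}
where
\[
\xi_k^s=\theta_{k-s}d_k\quad\text{and}\quad\mu_k^s=\sum_{m=k}^{2n}(\theta_{m-s}^2-\theta_{m+1-s}^2)D_{k,m}
\]
are martingale differences. In the same way,
\[
V_{k-1}^s-\rho_{k-s}^2=\sum_{m=k}^{2n}(\theta_{m-s}^2-\theta_{m+1-s}^2)\,\E_{k-1}(Q_m-Q_{k-1})\,.
\]
We bound these quantities by variables which do not depend on $s$. Let
\[
X_k=d_k^2+\Big(\frac1n\sum_{m=k}^{2n}D_{k,m}^2\Big)^{1/2}\quad\text{and}\quad Q^*=\max_{m\le2n}|Q_m|\,.
\]
By Lemma \ref{taper}(a), with $j=k-s$,
\begin{equation}\label{envelope}
|\xi_k^s|\ll\frac{\omega_j|d_k|}{\sqrt n}\,,\qquad(\xi_k^s)^2+|\mu_k^s|\ll\frac{\omega_j^2X_k}n\,,\qquad|V_{k-1}^s-\rho_j^2|\ll\frac{\omega_j^2\,\E_{k-1}(Q^*)}n\,.
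\end{equation}
Let $\tilde Q_k=\sum_{i=1}^k(\E_{i-1}(d_i^2)-1)$, and define $\Lambda_k\ge1$ and $\Lambda\ge1$ by
\[
\Lambda_k^2=1+\frac1n\Big(\sum_{i<k}X_i^2+\sum_{i\le k}\E_{i-1}(X_i^2)+\max_{0\le i<k}(\E_iQ^*)^2+\max_{i\le k}\tilde Q_i^2\Big)
\]
and $\Lambda^2=\Lambda_{2n}^2+X_{2n}^2/n$. The sequence $(\Lambda_k)$ is nondecreasing, and $\Lambda_k$ is ${\mathcal F}_{k-1}$-measurable.

\begin{lemma}\label{Lambda}
Assume that $\Vert Q_m-Q_l\Vert_{p/2}\le2\sigma\sqrt{m-l}$ for $0\le l<m\le2n$, which holds in the stationary case if $\sigma_p(n)\le\sigma$. Then $\Vert\Lambda\Vert_{p/2}\ll_p1+\sigma$ if $p>4$, and $\Vert\Lambda\Vert_2\ll(1+\sigma)\log n$ if $p=4$.
\end{lemma}

\noindent{\bf Proof.} Let $r=p/2$. Each interval $[1,m]$ is a disjoint union of dyadic intervals of distinct lengths, so
\[
\Vert Q^*\Vert_r\le2\sigma\sum_{1\le2^i\le2n}(2n2^{-i})^{1/r}2^{i/2}\,.
\]
This is $\ll_p\sigma\sqrt n$ if $r>2$, and $\ll\sigma\sqrt n\log n$ if $r=2$. By Doob's inequality the same bounds hold for $\max_i\E_i(Q^*)$. As $Q-\tilde Q$ is a martingale, $\Vert\max_i|Q_i-\tilde Q_i|\Vert_r\ll_p(1+\sigma)\sqrt n$.

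Since $Q_m=\sum_kD_{k,m}$, Burkholder's inequality gives $\Vert\sum_kD_{k,m}^2\Vert_{r/2}\ll_p\sigma^2n$ for each $m$. Therefore $\Vert\sum_kX_k^2\Vert_{r/2}\ll_p(1+\sigma)^2n$. By \eqref{dualDoob}, the same is true for $\sum_k\E_{k-1}(X_k^2)$. $\square$

\medskip

We now stop all the translated sums at the same time. Let $\lambda_*=c_*\sqrt n/(\log n)^{10}$, where $c_*\in(0,1)$ is a small universal constant. For $1\le\lambda\le\lambda_*$, set
\[
I_k=\ind_{\{\Lambda_k\le\lambda\}}\,,\qquad J_k=I_k\ind_{\{X_k\le\lambda\sqrt n\}}\,,\qquad v_k=J_kd_k^2+I_k\E_{k-1}(d_k^2)\,.
\]
The dependence on $\lambda$ is left implicit. The variable $I_k$ is ${\mathcal F}_{k-1}$-measurable, we have $I_{k+1}\le J_k\le I_k$, and all these indicators equal $1$ on $\{\Lambda\le\lambda\}$. Consider the last $k$ for which $I_k=1$, and use $|Q_i|\le\E_i(Q^*)$ and $\lambda\le\sqrt n$. We obtain, almost surely,
\begin{equation}\label{pathwise}
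\sum_k\big(J_kX_k^2+I_k\E_{k-1}(X_k^2)\big)\le2\lambda^2n\,,\qquad\sum_kv_k\le7n\,,\qquad\sum_kv_k^2\le4\lambda^2n\,.
\end{equation}
By Markov's inequality, it follows that
\begin{equation}\label{hazard}
\sum_k\E_{k-1}(I_k-J_k)\le2\,.
\end{equation}

For $q\ge4$ we write $\gamma=(q-1)/(q-2)$.

\begin{lemma}\label{tools}
Let $q\ge4$ and $1\le\lambda\le\lambda_*$.
\begin{enumerate}
\item[(a)] For any square integrable complex martingale differences $(Y_k)$,
\[
\Big\Vert\sum_kJ_kY_k\Big\Vert_{2q}\ll q\,\Big\Vert\Big(\sum_k\big(J_k|Y_k|^2+I_k\E_{k-1}|Y_k|^2\big)\Big)^{1/2}\Big\Vert_{2q}\,.
\]
\item[(b)] For any random variables $(F_k)$ and any $\eta\in(0,1]$,
\[
\Big\Vert\Big(\frac1n\sum_kv_k|F_k|^2\Big)^{1/2}\Big\Vert_{2q}\ll\frac{\lambda^\gamma}{\eta^2}\Big\Vert\Big(\frac1n\sum_k|F_k|^2\Big)^{1/2}\Big\Vert_{2q}+\eta\max_k\Vert F_k\Vert_{2q}\,.
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} For (a), apply Burkholder's inequality to $\sum_k(J_kY_k-\E_{k-1}(J_kY_k))$. Since $\E_{k-1}(J_kY_k)=-\E_{k-1}((I_k-J_k)Y_k)$, the Cauchy--Schwarz inequality and \eqref{hazard} bound the sum of the compensators by $(2\sum_kI_k\E_{k-1}|Y_k|^2)^{1/2}$.

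For (b), let $q'=q/(q-1)$, so that $2-q'=1/\gamma$, and let $M=(2\lambda)^\gamma\eta^{-2}$. By \eqref{pathwise},
\[
\Big(\frac1n\sum_kv_k^{q'}\ind_{\{v_k>M^2\}}\Big)^{1/q'}\le\big(4\lambda^2M^{-2/\gamma}\big)^{1/q'}=\eta^{4(q-2)/q}\le\eta^2\,.
\]
H\"older's inequality in the index $k$ then gives
\[
\frac1n\sum_kv_k|F_k|^2\le\frac{M^2}n\sum_k|F_k|^2+\eta^2\Big(\frac1n\sum_k|F_k|^{2q}\Big)^{1/q}\,.
\]
It remains to take square roots and ${\mathbb L}^{2q}$ norms. $\square$

\medskip

We call a smooth function $g(y,z)$ on $\BBR\times(0,\infty)$ \emph{admissible} if $\partial_zg=g''/2$, where primes denote derivatives in $y$, and if $g$ and each of its derivatives are bounded on $\{z\ge z_0\}$ for every $z_0>0$. With $j=k-s$, let
\[
{\mathcal R}_k^s=[S_{k-1}^s-\rho_j,\,S_{k-1}^s+\rho_j]\times[\rho_j^2/4,\,2\rho_j^2]\,,\qquad
G_k^s(g)=\max_{0\le m\le4}\ \omega_j^m\sup_{{\mathcal R}_k^s}|\partial_y^mg|\,,
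\]
with the convention $0^0=1$. The variable $G_k^s(g)$ is ${\mathcal F}_{k-1}$-measurable. We also write
\[
\Delta_k^sg=g(Z_k^s)-g(Z_{k-1}^s)\quad\text{and}\quad\Gamma_k^s=\tfrac12\xi_k^s\mu_k^s-\tfrac13(\xi_k^s)^3\,.
\]

\begin{lemma}\label{Taylor}
Let $g$ be admissible and $1\le\lambda\le\lambda_*$. If $I_k=1$, then $Z_{k-1}^s\in{\mathcal R}_k^s$. If $J_k=1$, then also $Z_k^s\in{\mathcal R}_k^s$ and, with the derivatives on the left taken at $Z_{k-1}^s$,
\begin{equation}\label{Taylor4}
\big|\Delta_k^sg-\xi_k^sg'-\tfrac12\mu_k^sg''-\Gamma_k^sg'''\big|\ll\frac{\omega_{k-s}^4X_k^2}{n^2}\,\sup_{{\mathcal R}_k^s}|\partial_y^4g|\,.
\end{equation}
Moreover, there are nonnegative variables $\alpha_k$ and $\beta_k$, depending neither on $s$ nor on $g$, such that $\sum_k\alpha_k\ll\lambda/\sqrt n$, $\sum_k\beta_k\ll1$, and
\begin{align}
J_k\big|\Delta_k^sg-\xi_k^sg'-\tfrac12\mu_k^sg''\big|&\ll G_k^s(g)\,\alpha_k\,,\label{Taylor3}\\
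\big|\E_{k-1}(J_k\Delta_k^sg)\big|&\ll I_kG_k^s(g)\,\beta_k\,.\label{drift}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $j=k-s$. By \eqref{envelope} and Lemma \ref{taper}(b), if $c_*$ is small enough, then $|V_{k-1}^s-\rho_j^2|\le\rho_j^2/2$ when $I_k=1$, and $(\xi_k^s)^2+|\mu_k^s|\le\rho_j^2/4$ when $J_k=1$. This proves the two inclusions.

Expand first in $z$ and then in $y$, using $\partial_zg=g''/2$. For two points of the rectangle,
\[
g(y+\xi,z+\zeta)=g+\xi g'+\frac{\xi^2+\zeta}2g''+\Big(\frac{\xi^3}6+\frac{\xi\zeta}2\Big)g'''+O\Big((\xi^4+\zeta^2)\sup_{{\mathcal R}_k^s}|\partial_y^4g|\Big)\,.
\]
With \eqref{increments} and \eqref{envelope}, this gives \eqref{Taylor4}, and then \eqref{Taylor3} with
\[
\alpha_k=J_k\big(n^{-3/2}|d_k|X_k+n^{-2}X_k^2\big)\,.
\]
Since $I_k(\xi_k^sg'+\mu_k^sg''/2)$ has conditional mean zero, \eqref{drift} holds with
\[
\beta_k=\E_{k-1}\big(\alpha_k+(I_k-J_k)(n^{-1/2}|d_k|+n^{-1}X_k)\big)\,.
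\]
The bounds on $\sum_k\alpha_k$ and $\sum_k\beta_k$ follow from \eqref{pathwise}, \eqref{hazard} and the Cauchy--Schwarz inequality. $\square$

\subsection{Cancellation between the translated sums}

The next lemma gives square root cancellation in sums over $s$, on average over the time $k$.

\begin{lemma}\label{Bessel}
Let $q\ge1$, $1\le\lambda\le\lambda_*$ and $k_0\le2n$. Let $a$ be supported in an interval $A\subset[1,n]$. For $1\le s\le n$, let $f(s)$ be a complex number, $g_s$ an admissible function and $G_s$ a nonnegative random variable. Assume that $G_k^s(g_s)\le G_s$ whenever $f(s)\ne0$, $k\le k_0$ and $k-s\in A$. Then the variables
\[
F_k=\frac{I_k}{\sqrt n}\sum_sf(s)\chi(k-s)a(k-s)\,g_s(Z_{k-1}^s)
\]
satisfy
\[
\Big\Vert\Big(\frac1n\sum_{k\le k_0}|F_k|^2\Big)^{1/2}\Big\Vert_{2q}\ll\sqrt q\,\Vert a\Vert\,\Big\Vert\Big(\frac1n\sum_s|f(s)|^2G_s^2\Big)^{1/2}\Big\Vert_{2q}\,.
\]
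\end{lemma}

\noindent{\bf Proof.} Fix $s$ such that $f(s)\ne0$ and the interval $K_s=\{k\le k_0:k-s\in A\}=[k',k'']$ is not empty. For $k'-1\le k\le k''$, let
\[
U_k^s=I_{k'}\,g_s(Z_{k'-1}^s)+\sum_{l=k'}^kJ_l\Delta_l^sg_s\,.
\]
The sum telescopes. Hence $|U_k^s|\le G_s$ by Lemma \ref{Taylor}, and $U_{k-1}^s=g_s(Z_{k-1}^s)$ if $k\in K_s$ and $I_k=1$. Set
\[
x_l(s)=f(s)\ind_{\{l\in K_s\}}\E_{l-1}(J_l\Delta_l^sg_s)\quad\text{and}\quad y(s)=f(s)U_{k''}^s-\sum_lx_l(s)\,.
\]
For the other values of $s$, set $x_l(s)=y(s)=0$. By \eqref{drift}, $|x_l(s)|\ll|f(s)|G_s\beta_l$, and therefore $|y(s)|\ll|f(s)|G_s$.

For $k\in K_s$, Doob's decomposition reads $f(s)U_{k-1}^s=\E_{k-1}(y(s))+\sum_{l<k}x_l(s)$. With the matrix $H$ of Lemma \ref{signs}, it follows that, for $k\le k_0$,
\[
\sqrt n\,|F_k|\le\big|\E_{k-1}((Hy)_k)\big|+\sum_l|(Hx_l)_k|\,.
\]
Let $|\cdot|_2$ be the Euclidean norm. We use Jensen's inequality and \eqref{dualDoob} for the first term, and the triangle inequality for the second one. This gives
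\[
\sqrt n\,\Big\Vert\Big(\sum_{k\le k_0}|F_k|^2\Big)^{1/2}\Big\Vert_{2q}\le\sqrt q\,\big\Vert\,|Hy|_2\big\Vert_{2q}+\Big\Vert\sum_l|Hx_l|_2\Big\Vert_{2q}\,.
\]
We conclude by Lemma \ref{signs}(b) and the bound $\sum_l\beta_l\ll1$. $\square$

\medskip

An average bound is not sufficient for Theorem \ref{main}, because the conditional variance could be large precisely at the times when $F_k$ is large. The following proposition controls high moments at each fixed time. It concerns the admissible functions $\phi_t(y,z)=\exp(\ii ty-t^2z/2)$.

\begin{proposition}\label{key}
Let $q\ge4$, $1\le\lambda\le\lambda_*$, $r>0$, $t\in\BBR$ and $\ell=\log(\e+|t|)$. Let $k\in[1,2n]$, and let $a$ be supported in $\{s\in[1,n]:\rho_{k-s}\ge r\}$. Then
\[
\Big\Vert\frac{I_k}{\sqrt n}\sum_sa(s)\chi(k-s)\phi_t(Z_{k-1}^s)\Big\Vert_{2q}\ll q^4\ell^{44}\lambda^\gamma\,\e^{-t^2r^2/32}\,\Vert a\Vert\,.
\]
\end{proposition}

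\noindent{\bf Proof.} We may assume that $r^2\le1+n^{-2}$, since otherwise $a=0$. For $m\ge1$ and $k\in[1,2n]$, let ${\mathcal C}_m(k)$ be the set of sequences
\[
f(s)=a(s)\prod_{i=1}^m\chi(k_i-s)\,,
\]
where $k=k_1<\dots<k_m\le2n$, $\Vert a\Vert\le1$, and $a$ is supported in $\{s\in[1,n]:\rho_{k-s}\ge r\}$. Define
\[
T_k(f)=\frac{I_k}{\sqrt n}\sum_sf(s)\phi_t(Z_{k-1}^s)\quad\text{and}\quad A_m=\max_k\sup_{f\in{\mathcal C}_m(k)}\Vert T_k(f)\Vert_{2q}\,,
\]
where an empty supremum is $0$. Then $A_m\le\sqrt n$, and $A_m=0$ for $m>2n$. Let $G=\ell^{20}\e^{-t^2r^2/32}$. We shall prove that
\begin{equation}\label{recursion}
A_m\le\tfrac12A_{m+1}+C\,(m+q^4\ell^{24}\lambda^\gamma)\,G\,.
\end{equation}
Iterating \eqref{recursion} gives $A_1\ll q^4\ell^{24}\lambda^\gamma G$, which is the proposition.

Fix $f\in{\mathcal C}_m(k)$. The sequence $(\rho_j)$ is nonincreasing, so Lemma \ref{taper}(d) gives
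\begin{equation}\label{Gphi}
G_l^s(\phi_t)\ll G\,\e^{-t^2\rho_{l-s}^2/32}\le G\qquad\text{if }f(s)\ne0\text{ and }l\le k\,.
\end{equation}
On $\{I_k=1\}$ we have $\phi_t(Z_{k-1}^s)=\phi_t(0,1+n^{-2})+\sum_{l<k}J_l\Delta_l^s\phi_t$. By Lemma \ref{signs}(a), the constant term contributes $O(mG)$ to $T_k(f)$. We expand the increments by \eqref{Taylor3}. The remainders contribute $O(\sqrt n\,G\sum_l\alpha_l)=O(\lambda G)$. With the decomposition $tw=\varphi_1+\varphi_2$ of Lemma \ref{taper}(d), we obtain
\begin{equation}\label{expansionT}
|T_k(f)|\ll(m+\lambda)G+\frac1{\sqrt n}\Big|\sum_{l<k}J_lY_l\Big|+\sum_{\nu=1}^2\frac1{\sqrt n}\Big|\sum_{l<k}J_ld_lF_l^\nu\Big|\,,
\end{equation}
where
\[
Y_l=I_lt^2\sum_sf(s)\mu_l^s\phi_t(Z_{l-1}^s)\,,\qquad
F_l^\nu=\frac{I_l}{\sqrt n}\sum_sf(s)\chi(l-s)\varphi_\nu(l-s)\phi_t(Z_{l-1}^s)\,.
\]

The $Y_l$ are martingale differences, and $|Y_l|\ll GX_l$ by \eqref{envelope} and \eqref{Gphi}. By Lemma \ref{tools}(a) and \eqref{pathwise}, the second term on the right of \eqref{expansionT} has ${\mathbb L}^{2q}$ norm $\ll q\lambda G$.

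We have two estimates for the ${\mathcal F}_{l-1}$-measurable variables $F_l^\nu$. First, for $l<k$ and $\varphi_\nu\ne0$, the sequence $s\mapsto f(s)\chi(l-s)\varphi_\nu(l-s)/\Vert\varphi_\nu\Vert$ belongs to ${\mathcal C}_{m+1}(l)$. Hence
\[
\Vert F_l^\nu\Vert_{2q}\le\Vert\varphi_\nu\Vert A_{m+1}\,.
\]
Second, apply Lemma \ref{Bessel} with $k_0=k-1$ and $a=\varphi_\nu$. By \eqref{Gphi} and Lemma \ref{taper}(d),
\[
\Big\Vert\Big(\frac1n\sum_{l<k}|F_l^\nu|^2\Big)^{1/2}\Big\Vert_{2q}\ll\sqrt q\,\Vert\varphi_\nu\Vert\,G^{(\nu)},\quad\text{where }G^{(1)}=G,\ \ G^{(2)}=\frac G{(1+|t|)^3}\,.
\]
Both parts of Lemma \ref{tools} now give, for any $\eta\in(0,1]$,
\[
\frac1{\sqrt n}\Big\Vert\sum_{l<k}J_ld_lF_l^\nu\Big\Vert_{2q}\ll\frac{q^{3/2}\lambda^\gamma}{\eta^2}\Vert\varphi_\nu\Vert\,G^{(\nu)}+q\,\eta\,\Vert\varphi_\nu\Vert A_{m+1}\,.
\]
Take $\eta=c/(q(1+\Vert\varphi_\nu\Vert))$, with a universal $c$ so small that each value of $\nu$ contributes at most $A_{m+1}/4$ to the bound on $\Vert T_k(f)\Vert_{2q}$ through the last term. By Lemma \ref{taper}(d), $(1+\Vert\varphi_\nu\Vert)^3G^{(\nu)}\ll\ell^{24}G$ for $\nu=1,2$. This proves \eqref{recursion}. $\square$

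\subsection{End of the proof of Theorem \ref{main}}\label{SectionEnd}

Write $\kappa=\kappa_n(\theta)$. For $x\in\BBR$, let $u(y,z)=\Phi((x-y)/\sqrt z)$. The functions $u$ and $u'''$ are admissible. If $N$ is independent of $(d_k)$, then
\[
\E\,u(Z_{2n}^s)=\BBP(S_{2n}^s+N/n\le x)\quad\text{and}\quad u(Z_0^s)=\Phi(x)+O(n^{-2})\,.
\]
By the smoothing lemma \cite[Lemma 1]{Bo82}, the Kolmogorov distance of a variable $S$ to $\Phi$ is at most twice that of $S+N/n$, plus $C/n$, when $N$ is independent of $S$. All the $S_{2n}^s$ have the same law and $\sum_s\theta_s^2=1$. Therefore
\begin{equation}\label{smoothing}
\kappa\ll\frac1n+\sup_{x\in\BBR}\Big|\sum_s\theta_s^2\sum_k\E(\Delta_k^su)\Big|\,.
\end{equation}
We fix $x$. All the estimates below are uniform in $x$.

\medskip

\noindent\textit{Step 1. Localization.} With $j=k-s$ and $1\le m\le7$,
\begin{equation}\label{deru}
\sup_{{\mathcal R}_k^s}|\partial_y^mu|\ll\rho_j^{-m}\big(1+|S_{k-1}^s-x|/\rho_j\big)^{-1}\,.
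\end{equation}
For $b\ge1$, let
\[
r_b=\max(\e^{-b}/b,\,1/n)\,,\qquad\delta_b=\e^{-b/2}+n^{-1/2}\,,\qquad\tau_b=(\e^{-b}/r_b)^3=\min(b,n\e^{-b})^3\,.
\]
For $j\in B_b$, Lemma \ref{taper}(b) gives $r_b\ll\rho_j\ll\delta_b^2$ and $\omega_j\ll b^5\rho_j$. Let $E_b^s$ be the event that $|S_{k-1}^s-x|\le\delta_b$ for some $k$ with $k-s\in B_b$, and let $\Theta_b^s=\delta_b+\ind_{E_b^s}$. By \eqref{deru},
\begin{equation}\label{Gu}
G_k^s(u''')\ll b^{20}r_b^{-3}\,\Theta_b^s\qquad\text{if }k-s\in B_b\,.
\end{equation}
If $k$ is the first time with $k-s\in B_b$, the variance of $S_{2n}^s-S_{k-1}^s$ is $\ll\delta_b^4$. So Kolmogorov's maximal inequality gives
\[
\BBP(E_b^s)\le\BBP(|S_{2n}^s-x|\le2\delta_b)+C\delta_b^2\ll\delta_b+\kappa\,.
\]
Consequently, for all $r\ge1$,
\begin{equation}\label{Theta}
\Vert\Theta_b^s\Vert_r\ll(\delta_b+\kappa)^{1/r}\,.
\end{equation}

\noindent\textit{Step 2. Reduction to the third order term.} In this step $\lambda=\lambda_*$. Replacing $\Delta_k^su$ by $J_k\Delta_k^su$ in \eqref{smoothing} costs at most $\BBP(\Lambda>\lambda_*)$, since the sums telescope and $0\le u\le1$. We then apply \eqref{Taylor4}.

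In the expectation of the terms $J_k(\xi_k^su'+\mu_k^su''/2)$ we may replace $J_k$ by $J_k-I_k$. When $J_k\ne I_k$, we have $X_k/n>c_*(\log n)^{-10}$ and $\Lambda>\lambda_*$. In that case, by \eqref{envelope}, \eqref{deru} and Lemma \ref{taper}(b),
\[
|\xi_k^su'|+|\mu_k^su''|\ll(\log n)^{10}\big((X_k/n)^{1/2}+X_k/n\big)\ll(\log n)^CX_k^2/n^2\,.
\]
Hence these terms and $\BBP(\Lambda>\lambda_*)$ together contribute $O({\mathcal E}/n)$, where
\[
{\mathcal E}=(\log n)^C\,\E\big(\Lambda^2\ind_{\{\Lambda>\lambda_*\}}\big)\,.
\]
The right side of \eqref{Taylor4} is at most $\omega_{k-s}^3G_k^s(u''')X_k^2/n^2$. Using \eqref{Gu} and $\sum_kX_k^2\le n\Lambda^2$, we arrive at
\begin{equation}\label{reduction}
\Big|\sum_s\theta_s^2\sum_k\E(\Delta_k^su)\Big|\ll\frac{\mathcal E}n+\frac1n\sum_bb^C\tau_b\sum_s\theta_s^2\,\E(\Lambda^2\Theta_b^s)+|{\mathcal T}|\,,
\end{equation}
where ${\mathcal T}=\sum_s\theta_s^2\sum_k\E\big(J_k\Gamma_k^s\,u'''(Z_{k-1}^s)\big)$.

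With $j=k-s$,
\[
\Gamma_k^s=\frac{\chi(j)d_k}{n^{3/2}}\Big(\frac1{2n}\sum_{h=0}^{2n-k}a_h(j)D_{k,k+h}-\frac13w_j^3d_k^2\Big)\,.
\]
In this expression the random factors do not depend on $s$. So, if we put
\[
W_k(a)=\frac{I_k}{\sqrt n}\sum_sw_s^2\,\chi(k-s)a(k-s)\,u'''(Z_{k-1}^s)\,,
\]
we have
\[
{\mathcal T}=\frac1{n^2}\sum_b\sum_k\E\Big[J_kd_k\Big(\frac1{2n}\sum_{h=0}^{2n-k}D_{k,k+h}W_k(a_h\psi_b)-\frac13d_k^2\,W_k(w^3\psi_b)\Big)\Big]\,.
\]
Let ${\mathcal W}_b^2$ be the supremum of $n^{-1}\sum_k\E(J_kd_k^2|W_k(a)|^2)$ over all $a$ supported in $B_b\cap[1,n]$ with $\Vert a\Vert\le1$. Both $n^{-2}\sum_{k,h}D_{k,k+h}^2$ and $n^{-1}\sum_kd_k^4$ are at most $\Lambda^2$. The Cauchy--Schwarz inequality and Lemma \ref{taper}(c) thus give
\begin{equation}\label{boundT}
|{\mathcal T}|\ll\frac{\Vert\Lambda\Vert_2}n\sum_bb^{14}\e^{-3b}\,{\mathcal W}_b\,.
\end{equation}

\noindent\textit{Step 3. Estimate of ${\mathcal W}_b$.} Fix $q\ge4$ and a sequence $a$ as in the definition of ${\mathcal W}_b$. For any $\lambda\in[1,\lambda_*]$, let
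\[
{\mathcal V}_\lambda=\Big(\frac1n\sum_kv_k|W_k(a)|^2\Big)^{1/2}\,,
\]
where $v_k$ and $W_k(a)$ are now defined with the level $\lambda$. By Lemma \ref{Bessel}, \eqref{Gu} and \eqref{Theta},
\[
\Big\Vert\Big(\frac1n\sum_k|W_k(a)|^2\Big)^{1/2}\Big\Vert_{2q}\ll\sqrt q\,b^{20}r_b^{-3}(\delta_b+\kappa)^{1/(2q)}\,.
\]
On the other hand, $u'''=(2\pi)^{-1}\int_\BBR t^2\e^{-\ii tx}\phi_t\,dt$. The sequence $s\mapsto w_s^2a(k-s)$ has norm $\ll1$, and $\rho_{k-s}\ge cr_b$ on its support. By Proposition \ref{key},
\[
\Vert W_k(a)\Vert_{2q}\ll q^4\lambda^\gamma\int_\BBR t^2\log^{44}(\e+|t|)\,\e^{-ct^2r_b^2}\,dt\ll q^4\lambda^\gamma b^{44}r_b^{-3}\,.
\]
Lemma \ref{tools}(b) with $\eta=\min(1,(\delta_b+\kappa)^{1/(6q)})$ now gives
\[
\Vert{\mathcal V}_\lambda\Vert_{2q}\ll q^4\lambda^\gamma b^{44}r_b^{-3}(\delta_b+\kappa)^{1/(6q)}\,.
\]

Let ${\mathcal D}$ be the set of the numbers $2^{-i}\lambda_*$, $i\ge0$, which are at least $1$. On $\{\Lambda\le\lambda\}$ we have ${\mathcal V}_{\lambda_*}={\mathcal V}_\lambda$. Since $\Lambda\ge1$, it follows that ${\mathcal V}_{\lambda_*}^2\le\sum_{\lambda\in{\mathcal D}}\ind_{\{\Lambda>\lambda/2\}}{\mathcal V}_\lambda^2$. Recall that $J_kd_k^2\le v_k$. By H\"older's inequality,
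\begin{equation}\label{boundW}
{\mathcal W}_b\ll q^4b^{44}r_b^{-3}(\delta_b+\kappa)^{1/(6q)}\,\Xi^{1/2},\quad\text{where }\ \Xi=\sum_{\lambda\in{\mathcal D}}\lambda^{2\gamma}\,\BBP(\Lambda>\lambda/2)^{1-1/q}\,.
\end{equation}

\noindent\textit{Step 4. Conclusion.} Combining \eqref{smoothing}, \eqref{reduction}, \eqref{boundT} and \eqref{boundW}, we get
\begin{equation}\label{final}
n\kappa\ll1+{\mathcal E}+\sum_bb^C\tau_b\Big(\sup_{x,s}\E(\Lambda^2\Theta_b^s)+q^4\Vert\Lambda\Vert_2\,\Xi^{1/2}(\delta_b+\kappa)^{1/(6q)}\Big)\,.
\end{equation}
We have $\tau_b\le b^3$ for all $b$, and $\tau_b\le\e^{-3b/2}$ for $b\ge2\log n$. Hence
\begin{equation}\label{sumtau}
\sum_bb^C\tau_b\ll(\log n)^{C+4}\,.
\end{equation}

To prove (b), take $q=\log n$. Then $\lambda^{2\gamma}\ll\lambda^2$ and $\lambda^{2/q}\ll1$ for $\lambda\le\sqrt n$. By Markov's inequality and $\E(\Lambda^2)\ge1$, each term of $\Xi$ is $\ll\E(\Lambda^2)$, so $\Xi\ll\E(\Lambda^2)\log n$. Since $\Theta_b^s\le3$, \eqref{final} and \eqref{sumtau} give $n\kappa\ll\E(\Lambda^2)(\log n)^C$. Item (b) follows from Lemma \ref{Lambda}.

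To prove (a), take $q=4+2p/(p-4)$, so that $2\gamma<(1-1/q)p/2$. By Lemma \ref{Lambda}, $\Vert\Lambda\Vert_{p/2}\ll_{p,\sigma}1$. Hence $\Xi\ll_{p,\sigma}1$ and ${\mathcal E}\ll_{p,\sigma}(\log n)^C\lambda_*^{2-p/2}\ll_p1$. By H\"older's inequality and \eqref{Theta},
\[
\E(\Lambda^2\Theta_b^s)\ll_{p,\sigma}(\delta_b+\kappa)^{1-4/p}\,.
\]
Thus, for some $\epsilon\in(0,1)$ depending only on $p$,
\begin{equation}\label{selfbound}
n\kappa\ll_{p,\sigma}1+\sum_bb^C\tau_b(\delta_b+\kappa)^\epsilon\,.
\end{equation}
By \eqref{sumtau}, this first gives $\kappa\ll_{p,\sigma}n^{-1/2}$. Inserting this bound in \eqref{selfbound}, we obtain
\[
n\kappa\ll_{p,\sigma}1+\sum_bb^{C+3}\e^{-\epsilon b/2}+n^{-\epsilon/2}(\log n)^{C+4}\ll_p1\,.
\]
This proves (a). $\square$

\subsection{Proof of Theorem \ref{nonstat}}

Lemmas \ref{Lambda}--\ref{Bessel} do not use stationarity, and the conditional variances with respect to the natural filtration are still bounded by $K$. Let $\kappa^{(s)}$ be the Kolmogorov distance of $S_{2n}^s$ to $\Phi$, and let $\bar\kappa=\sum_s\theta_s^2\kappa^{(s)}$. The smoothing lemma gives
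\[
\bar\kappa\ll\frac1n+\sup\ \sum_s\theta_s^2\,e_s\sum_k\E(\Delta_k^su_s)\,,\qquad u_s(y,z)=\Phi\Big(\frac{x_s-y}{\sqrt z}\Big)\,,
\]
where the supremum is over all $x_s\in\BBR$ and $e_s\in\{-1,1\}$.

Steps 1 and 2 of Subsection \ref{SectionEnd} apply with $e_su_s$ in place of $u$, with $x_s$ in place of $x$, and with $\kappa^{(s)}$ in place of $\kappa$ in \eqref{Theta}. Step 3 is simpler here. Since $W_k(a)$ is ${\mathcal F}_{k-1}$-measurable, $\E(J_kd_k^2|W_k(a)|^2)\le K\,\E|W_k(a)|^2$. Lemma \ref{Bessel} with $q=1$ and $f(s)=e_sw_s^2$ then gives
\[
{\mathcal W}_b^2\ll Kb^{40}r_b^{-6}\sum_s\theta_s^2\,\E\big((\Theta_b^s)^2\big)\ll Kb^{40}r_b^{-6}(\delta_b+\bar\kappa)\,.
\]
By Jensen's inequality, $\sum_s\theta_s^2(\delta_b+\kappa^{(s)})^{1-4/p}\le(\delta_b+\bar\kappa)^{1-4/p}$. So \eqref{reduction} and \eqref{boundT} show that $\bar\kappa$ satisfies \eqref{selfbound}, with a constant which also depends on $K$. We conclude as before. $\square$

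\subsection{Proof of Proposition \ref{lower}}\label{SectionProofLB}

Here $\theta$ is an arbitrary point of $S^{n-1}$.

(a) Let the $d_k$ be independent symmetric signs. For $|y|\le1$ we have $0<\cos y\le\exp(-y^2/2-y^4/12)$, and $\sum_j\theta_j^4\ge1/n$. The function $f(y)=\int_0^1(1-t)\cos(ty)\,dt=(1-\cos y)/y^2$ has bounded variation. Hence
\[
\kappa_n(\theta)\gg\E f(N)-\E f(S_n(\theta))\ge\int_0^1(1-t)\e^{-t^2/2}\big(1-\e^{-t^4/(12n)}\big)\,dt\gg\frac1n\,.
\]

(b) Assume that $\theta_n\ne0$. Let $\nu_1$ be the uniform law on $\{-1,1\}$, and let $\nu_2$ give mass $1/5$ to $2$ and mass $4/5$ to $-1/2$. Both laws are centered with variance one, and their supports are at distance $1/2$. Given the past, put
\[
y_k=-\frac1{\theta_n}\sum_{j=1}^{n-1}\theta_jd_{k-n+j}\,.
\]
Draw $d_k$ from $\nu_1$ if $y_k$ is at distance at least $1/4$ from $\{-1,1\}$, and from $\nu_2$ otherwise. In both cases $|d_k-y_k|\ge1/4$.

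This rule defines a Markov chain of order $n-1$ on a finite set, so it has a stationary version. For this version $|S_n(\theta)|=|\theta_n|\,|d_n-y_n|\ge|\theta_n|/4$ almost surely. Therefore $2\kappa_n(\theta)\ge\BBP(|N|<|\theta_n|/4)\ge2|\theta_n|/11$.

(c) Suppose that the martingale differences are bounded by $3$. Azuma's inequality gives $\BBP(|S_n(\theta)|>y)\le2\e^{-y^2/18}$. Integrating by parts and cutting the integral at $C\sqrt{\log n}$, we get
\begin{equation}\label{moments}
\big|\E(S_n(\theta)^m)-\E(N^m)\big|\le C(\log n)^{m/2}\kappa_n(\theta)+\frac1n\,,\qquad m=3,4\,.
\end{equation}
Let $(\varepsilon_k)$ be independent symmetric signs. Let $(\zeta_k)$ be iid centered variables with values in $\{1-\sqrt2,1+\sqrt2\}$, independent of $(\varepsilon_k)$. Since $\zeta_k^2=2\zeta_k+1$, their moments of orders $2$, $3$ and $4$ are $1$, $2$ and $5$. Define
\[
d_k=\frac{\varepsilon_k+e_k\zeta_k}{\sqrt2}\,,\qquad e_k={\rm sign}\Big(\sum_{h=1}^{n-1}b_h\varepsilon_{k-h}\Big)\,,
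\]
with ${\rm sign}(0)=1$. This is a stationary sequence of martingale differences, bounded by $3$, with conditional variance $1$ and conditional third moment $e_k/\sqrt2$. Moreover $\E(d_k^4)=3$, and $\E(d_id_j^3)=\E(\varepsilon_ie_j)/2$ for $i<j$. Expanding the fourth power and using Khintchine's inequality, we obtain
\[
\E(S_n(\theta)^4)-3=4\sum_{i<j}\theta_i\theta_j^3\,\E(d_id_j^3)=2\,\E\Big|\sum_{h=1}^{n-1}b_h\varepsilon_{-h}\Big|\gg\Big(\sum_{h=1}^{n-1}b_h^2\Big)^{1/2}\,.
\]
Item (c) follows from \eqref{moments} and (a).

(d) Take $d_j={\rm sign}(\theta_j)\zeta_j$. Then $\E(S_n(\theta)^3)=2\sum_j|\theta_j|^3\ge2/\sqrt n$, and \eqref{moments} with $m=3$ gives the result. $\square$

\end{document}
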